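\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathcal V}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{\bf Backstepping for Heat Equations in a General Multi-dimensional Domain: Only the Fully Actuated Ball Admits All Layered Reaction Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $w_t=\Delta w+q(x)w$ in a bounded smooth domain of $\R^n$, $n\ge2$, with control on an open part of the boundary and a Dirichlet condition on the rest. A backstepping transformation is understood as a bounded invertible operator on $L^2$ which, for every input, carries this equation into one of the same form with another coefficient. No kernel regularity or triangular structure is assumed. We prove that all smooth layered coefficients $q=F(x\cdot e)$ can be transformed into constants if and only if the domain is a ball and its whole boundary is actuated. In every other case, a generic smooth coefficient cannot be transformed into any constant, or even real-analytic, coefficient. In a fully actuated convex domain, a two-layer coefficient can be transformed into a smooth one exactly when the reflection in its interface maps one of the layers into the domain. The obstruction is an invariant which counts high-frequency states that stay away from the actuator.
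\end{abstract}

\section{Introduction}\label{S1}

In one space dimension, backstepping removes a spatially varying source term from the heat equation by an invertible change of the state \cite{Liu,SK}. In several dimensions, the known constructions depend on the shape of the domain. They cover parallelepipeds \cite{Meurer}, balls with constant or radial coefficients \cite{VK,VZQK}, sectors \cite{Vaz}, and domains with graph-monotone boundaries \cite{Bel}. Other domains have been handled by extending them to one of these shapes \cite{Vaz}. A theory that needs no special geometry is listed as an open direction in the survey \cite[Section 7.5]{Survey}.

This difficulty is the starting point of Feng, Lang and Liu \cite{FLL}, who turn to spectral truncation and dynamics compensation in order to treat a general domain; see also \cite{MF,LZHP}. Their work leaves open whether backstepping transformations in a general domain are only hard to find, or do not exist. We show that for spatially varying coefficients they generically do not exist, unless the domain is a ball and the whole boundary is actuated.

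\begin{assumption}\label{As}
The set $\Omega\subset\R^n$, $n\ge2$, is bounded, open and connected, with boundary $\Gamma$. The set $\Gamma_1\subset\Gamma$ is non-empty and relatively open, and $\Gamma_0=\Gamma\setminus\overline{\Gamma_1}$. Either $\Gamma$ is of class $C^\infty$, or $\Gamma$ is Lipschitz and $\Gamma_1=\Gamma$. All reaction coefficients are real and bounded.
\end{assumption}

This assumption is in force throughout. With $\nu$ the outward unit normal, the plant is
\begin{equation}\label{plant}
\left\{\begin{array}{l}
w_t=\Delta w+q(x)w\quad\text{in }\Omega,\\[1mm]
w=0\ \text{ on }\Gamma_0,\qquad \partial_\nu w=u\ \text{ on }\Gamma_1.
\end{array}\right.
\end{equation}
A backstepping design looks for an operator $T$ such that, whatever the input $u$ is, $Tw$ satisfies the same equation and the same condition on $\Gamma_0$, with $q$ replaced by a target coefficient $p$. Usually $p$ is a constant. The feedback is then obtained by imposing a homogeneous condition on $Tw$ at $\Gamma_1$. To formulate this, put
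\[
\D=\{f\in L^2(\Omega)\mid \Delta f\in L^2(\Omega),\ f|_{\Gamma_0}=0\}.
\]
The trace is taken in $H^{-1/2}(\Gamma)$, and the condition is void if $\Gamma_0=\emptyset$.

\begin{definition}\label{Def}
A \emph{backstepping transformation from $q$ to $p$} is an invertible $T\in\mathcal L(L^2(\Omega))$ such that
\begin{equation}\label{inter}
T\D\subset\D,\qquad (\Delta+p)Tf=T(\Delta+q)f\quad\text{for all }f\in\D .
\end{equation}
If one exists, we write $q\leadsto p$.
\end{definition}

For an integral operator, \eqref{inter} is the weak form of the kernel equations. Since $\D$ involves no condition on $\Gamma_1$, the type of actuation plays no role. The definition does not cover targets with nonlocal terms. Nor does it cover transformations that are only required to conjugate one closed loop with one target, as in the Fredholm approach \cite{CL,HL}.

Call $q$ \emph{layered} if $q(x)=F(x\cdot e)$ for a unit vector $e$. Our results are the following.
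\begin{itemize}
\item All smooth layered coefficients can be transformed into constants if and only if $\Omega$ is a ball and $\Gamma_0=\emptyset$ (Theorem \ref{ThBall}).
\item In every other case, the smooth coefficients that can be transformed into a real-analytic one form a meagre set (Theorem \ref{ThGen}). This includes every smooth domain with $\Gamma_0\ne\emptyset$, the boundary configuration of \cite{FLL}.
\item In a fully actuated convex domain, an exact geometric criterion decides which two-layer coefficients can be transformed into smooth ones (Theorem \ref{ThConvex}).
\end{itemize}

The proofs use several known ideas. Deriving triangularity from unique continuation for waves is in the spirit of the boundary control method \cite{Belishev}. The counting of concentrated states by traces goes back to Landau \cite{Landau}. Comparing a function with its mirror images belongs to the theory of polarization and moving planes \cite{BS,BMS}.

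Section \ref{S2} constructs transformations for layered coefficients. Section \ref{S3} introduces the invariant, and Section \ref{S4} shows that an interface can lower it. Section \ref{S5} determines the domains where such an interface exists. The main theorems are proved in Section \ref{S6} and illustrated in Section \ref{S7}, and Section \ref{S8} concludes. The Appendix contains the classical results that we use.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the complex space $L^2(\Omega)$, whose elements are extended by zero when needed. Lebesgue measure is denoted by $|\cdot|$, and $O(h^\infty)$ means $O(h^k)$ for every $k$ as $h\to0^+$. Finally, $d(x)$ is the infimum of the lengths of paths in $\overline\Omega$ from $x$ to $\Gamma_1$, and
\[
\Omega_r=\{x\in\Omega\mid d(x)>r\}.
\]
Since $|\nabla d|=1$ almost everywhere, the level sets of $d$ have measure zero.

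\section{A Volterra transformation for layered coefficients}\label{S2}

The existence part of our results needs only the one-dimensional transformation operator of \cite{Mar}, which is also the basis of bilateral backstepping \cite{VKbi}. Let $R$ be the reflection in $\{x_1=0\}$.

\begin{lemma}\label{LmExist}
Let $\Gamma_0=\emptyset$ and $F\in L^\infty(\R)$. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] the segment $[x,Rx]$ lies in $\Omega$ for every $x\in\Omega$;
\item[(ii)] this segment lies in $\Omega$ for every $x\in\Omega$ with $x_1>0$, and $F=0$ on $(-\infty,0)$.
\end{itemize}
Then $F(x_1)+c\leadsto c$ for every $c\in\R$.
\end{lemma}

\begin{proof}
Take $\ell$ with $\overline\Omega\subset\{|x_1|<\ell\}$ and let the operator of Lemma \ref{Lm1D} act in the first variable:
\[
(Tf)(x)=f(x)+\int_{-|x_1|}^{|x_1|}K(x_1,t)f(t,x_2,\dots,x_n)\,dt .
\]
In case (ii), $K(x_1,\cdot)=0$ for $x_1<0$. In both cases, therefore, the formula uses only values of $f$ in $\Omega$. The inverse has the same form, so $T$ is bounded and invertible on $L^2(\Omega)$.

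For $f\in C^\infty(\R^n)$, Lemma \ref{Lm1D} gives $\Delta Tf=T(\Delta+F)f$. The values of $Tf$ on a compact subset of $\Omega$ depend only on the values of $f$ on another compact subset. Mollification therefore extends the identity to all $f\in\D$, in the sense of distributions. This proves \eqref{inter}.
\end{proof}

\section{Preliminaries on confined states}\label{S3}

We now associate with each coefficient a number that a backstepping transformation must respect. Relation \eqref{inter} is unchanged when the same constant is subtracted from $p$ and $q$. In this section all coefficients are therefore taken to be non-positive.

Let $A_q=\Delta+q$ with the Dirichlet condition on all of $\Gamma$, and put
\[
P_q=(-A_q)^{1/2},\qquad U_q(t)=e^{ithA_q/2},
\]
where $h>0$ is a small parameter. Let $\V$ be the domain of the adjoint of $\Delta|_\D$. By Green's formula, $\V$ has two properties:
\begin{itemize}
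\item $\V\subset H^2(\Omega)\cap H_0^1(\Omega)$, and its elements have zero normal derivative on $\Gamma_1$;
\item $\V$ contains every element of $D(A_q)$ that vanishes near $\overline{\Gamma_1}$.
\end{itemize}
If $\Gamma_0=\emptyset$, then simply $\V=H^2_0(\Omega)$.

The first lemma shows that a backstepping transformation is automatically triangular with respect to the distance from the actuator.

\begin{lemma}\label{LmVolt}
Let $T$ be a backstepping transformation from $q$ to $p$, and let $S=T^*$. For $r>0$ and $f\in L^2(\Omega_r)$,
\begin{equation}\label{volt}
Sf\in L^2(\Omega_r),\qquad S\cos(tP_p)f=\cos(tP_q)Sf\quad\text{for }|t|<r .
\end{equation}
\end{lemma}

\begin{proof}
For $\psi\in\V$ and $g\in\D$, relation \eqref{inter} gives
\[
\langle(\Delta+q)g,S\psi\rangle=\langle(\Delta+p)Tg,\psi\rangle=\langle g,SA_p\psi\rangle .
\]
Hence $S\V\subset\V$ and $A_qS=SA_p$ on $\V$.

By density we may take $f\in C_c^\infty(\Omega_r)$. Finite speed of propagation shows that $\cos(tP_p)f$ vanishes on $\{d<r-|t|\}$, so it belongs to $\V$ for $|t|<r$. Thus $v(t)=S\cos(tP_p)f$ takes values in $\V$ for these $t$ and satisfies
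\[
v_{tt}=A_qv,\qquad v(0)=Sf,\qquad v_t(0)=0 .
\]
This proves the second assertion. Since $v$ has zero Cauchy data on $\Gamma_1\times(-r,r)$, Lemma \ref{LmUC} gives $Sf=0$ on $\{d<r\}$.
\end{proof}

Fix sampling times $t_{-J}<\dots<t_0=0<\dots<t_J$ and levels $r_j>0$ such that
\begin{equation}\label{steps}
\max_j\,(t_{j+1}-t_j)<\tfrac13\min_j r_j .
\end{equation}
Fix also $\eta\in(0,1)$ and an even function $\chi\in C_c^\infty((-2-\eta,2+\eta);[0,1])$ that equals $1$ on $[-2,2]$.

\begin{definition}
A family of finite-dimensional subspaces $V_h\subset L^2(\Omega)$ is \emph{$q$-confined} if, uniformly for unit vectors $f\in V_h$,
\begin{equation}\label{conf}
\|(1-\chi(hP_q))f\|+\sum_j\|U_q(t_j)f\|_{L^2(\Omega\setminus\Omega_{r_j})}=O(h^\infty).
\end{equation}
\end{definition}

Duhamel's formula gives
\begin{equation}\label{duh}
\|U_q(t)-U_{q'}(t)\|\le h|t|\,\|q-q'\|_\infty,\qquad
\|\chi(hP_q)-\chi(hP_{q'})\|\le C\|q-q'\|_\infty .
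\end{equation}
For the second estimate, write $\chi(hP_q)=\tilde\chi(h^2A_q)$ with $\tilde\chi\in C_c^\infty(\R)$ and use Fourier inversion.

\begin{lemma}\label{LmInv}
Let $T_h$ be backstepping transformations from $q_h$ to $p_h$. Suppose that $\|T_h\|+\|T_h^{-1}\|$ is bounded and that $\|q_h-q\|_\infty+\|p_h-p\|_\infty=O(h^\infty)$. If $V_h$ is $p$-confined, then $T_h^*V_h$ is $q$-confined.
\end{lemma}

\begin{proof}
By \eqref{duh}, condition \eqref{conf} does not distinguish $q_h$ from $q$ or $p_h$ from $p$. We drop the index $h$ and put $S=T^*$.

The function $\theta(\lambda)=\chi(h\lambda)e^{-ith\lambda^2/2}$ is even, so
\[
\chi(hP_q)U_q(t)=\frac1{2\pi}\int\hat\theta(s)\cos(sP_q)\,ds,\qquad
\hat\theta(s)=\frac1h\int\chi(\lambda)e^{-i(s\lambda+t\lambda^2/2)/h}\,d\lambda .
\]
If $|t|<r/3$, the phase has no stationary point in $\operatorname{supp}\chi$ for $|s|\ge r$. Integration by parts gives $\int_{|s|\ge r}|\hat\theta|\,ds=O(h^\infty)$. It follows from \eqref{volt} that
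\begin{equation}\label{approx}
S\chi(hP_p)U_p(t)g=\chi(hP_q)U_q(t)Sg+O(h^\infty)\|g\|,\qquad g\in L^2(\Omega_r).
\end{equation}

Let $f\in V_h$ be a unit vector and $f_j=U_p(t_j)f$. The remaining statements hold modulo $O(h^\infty)$. We have $f_j\in L^2(\Omega_{r_j})$ and $\chi(hP_p)f_j=f_j$. Formula \eqref{approx} with $t=0$ gives $\chi(hP_q)Sf_j=Sf_j$. With $t=t_{j+1}-t_j$ it then gives
\[
Sf_{j+1}=U_q(t_{j+1}-t_j)Sf_j .
\]
Therefore $U_q(t_j)Sf=Sf_j$, which lies in $L^2(\Omega_{r_j})$ by \eqref{volt}. As $\|Sf\|$ is bounded below, the lemma follows.
\end{proof}

We count confined states by means of rays. For $z=(y,\xi)\in\Omega\times\R^n$, let $x_z(t)$ be the billiard trajectory starting at $y$ with velocity $\xi$. The terms \emph{regular} and \emph{concentrated} are defined before Lemma \ref{LmGO}. Consider the bounded open set
\[
G=\{z\mid |\xi|<2;\ \text{for all }j,\ z\text{ is regular up to time }t_j\text{ and }d(x_z(t_j))>r_j\}.
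\]
Take a real $\varphi\in C_c^\infty(\{|x|<1\})$ of unit $L^2$ norm, and put
\[
\phi_z(x)=h^{-n/4}\varphi\big((x-y)/\sqrt h\big)e^{i\xi\cdot x/h}.
\]
Plancherel's theorem gives
\begin{equation}\label{resol}
\int_{\R^{2n}}|\langle f,\phi_z\rangle|^2dz=(2\pi h)^n\|f\|^2 .
\end{equation}

\begin{lemma}\label{LmLow}
Let $p\in C^\infty(\overline\Omega)$ and let $K\subset G$ be compact. There is a $p$-confined family $V_h$ with
\[
\liminf_{h\to0}\,(2\pi h)^n\dim V_h\ge|K| .
\]
\end{lemma}

\begin{proof}
Put $Q=(2\pi h)^{-n}\int_K\langle\cdot,\phi_z\rangle\phi_z\,dz$. By \eqref{resol}, $0\le Q\le1$, and $\operatorname{tr}Q=(2\pi h)^{-n}|K|$. There is a fixed probability density $\Phi$ on $\R^{2n}$ such that
\[
(2\pi h)^{-n}|\langle\phi_z,\phi_{z'}\rangle|^2=h^{-n}\Phi\big((z-z')/\sqrt h\big).
\]
Hence $(2\pi h)^n\operatorname{tr}Q^2\to|K|$. Let $V_h$ be spanned by the eigenvectors of $Q$ with eigenvalue at least $1/2$. Then
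\[
\dim V_h\ge\operatorname{tr}Q-2\operatorname{tr}(Q-Q^2)=(2\pi h)^{-n}(|K|+o(1)).
\]

A unit vector $f\in V_h$ has the form $\int_Kc(z)\phi_z\,dz$ with $|c|\le2(2\pi h)^{-n}$. Any family of such vectors is concentrated on $K$, so Lemma \ref{LmGO} controls the sum in \eqref{conf}. Moreover, direct differentiation gives
\[
\|(h^2P_p^2-|\xi|^2)^k\phi_z\|=O(h^{k/2})
\]
for every $k$, uniformly on $K$. Since $\max_K|\xi|<2$, the spectral theorem yields $(1-\chi(hP_p))\phi_z=O(h^\infty)$. This controls the first term in \eqref{conf}.
\end{proof}

For the reverse inequality, set
\[
M_h(z)=\sup\{|\langle f,\phi_z\rangle|^2\mid f\in V_h,\ \|f\|\le1\}\le1 .
\]

\begin{lemma}\label{LmUp}
Let $q\in L^\infty(\Omega)$ and let $V_h$ be $q$-confined. If $M_h\to0$ pointwise on an open set $\N\subset G$, then
\[
\limsup_{h\to0}\,(2\pi h)^n\dim V_h\le|G|-|\N|+|\Omega|\,\big|\{2\le|\xi|\le2+\eta\}\big| .
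\]
\end{lemma}

\begin{proof}
If $(f_i)$ is an orthonormal basis of $V_h$, then $M_h=\sum_i|\langle f_i,\phi_z\rangle|^2$. By \eqref{resol},
\[
\int M_h\,dz=(2\pi h)^n\dim V_h .
\]
The function $g_i=\chi(hP_q)f_i=f_i+O(h^\infty)$ lies in $H_0^1(\Omega)$ and satisfies $\|h\nabla g_i\|\le3$. Plancherel's theorem gives $\int|\xi|^2|\langle g_i,\phi_z\rangle|^2dz\le C(2\pi h)^n$. Consequently, for every $L>0$,
\begin{equation}\label{tight}
\big(1-CL^{-2}-o(1)\big)\int M_h\,dz\le\int_{|\xi|\le L}M_h\,dz .
\end{equation}

We next find where $M_h\to0$. First, $M_h(z)=0$ when $\operatorname{dist}(y,\Omega)>\sqrt h$.

Second, let $y\in\Omega$ and $|\xi|>2+\eta$. Then $\|(h^2P_q^2-|\xi|^2)\phi_z\|\to0$. Hence $\chi(hP_q)\phi_z\to0$, and $M_h(z)\to0$.

Third, for almost every $z\notin G$ with $y\in\Omega$ and $|\xi|<2$, there is a $j$ such that $z$ is regular up to time $t_j$ and $d(x_z(t_j))<r_j$. Indeed, equality with a level $r_j$ occurs only on a null set. If $\Gamma$ is smooth, almost every $z$ is regular. If $\Gamma$ is only Lipschitz, then $\Gamma_1=\Gamma$, and by \eqref{steps} a ray that reaches $\Gamma$ has $d<r_j$ at the last sampling time before it does so. For such $z$ and a unit vector $f\in V_h$, \eqref{duh}, \eqref{conf} and Lemma \ref{LmGO} give
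\[
\langle f,\phi_z\rangle=\langle U_q(t_j)f,U_0(t_j)\phi_z\rangle+O(h)=O(h).
\]

Apply the reverse Fatou lemma to the right side of \eqref{tight}, and then let $L\to\infty$.
\end{proof}

\section{Obstruction by an interface}\label{S4}

The mechanism of this section is already visible for ordinary differential equations with two inputs.

\begin{example}
Consider the system $\dot x=Ax+Bu$ given by
\[
\dot x_1=u_1,\qquad\dot x_2=x_1,\qquad\dot x_3=x_2+\varepsilon x_4,\qquad\dot x_4=u_2 .
\]
It is controllable for every $\varepsilon$. The vectors $\psi$ with $B^*\psi=B^*A^*\psi=0$ are those more than two integrations away from the input. They form a space whose dimension is invariant under feedback and changes of the state. This dimension is $1$ for $\varepsilon=0$ and $0$ otherwise. Hence the coupling cannot be transformed away, however weak it is.
\end{example}

For the heat equation, the weak coupling is the reflection of short waves by an interface.

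\begin{definition}\label{DefObs}
A hyperplane $H$ is \emph{obstructing} if there are times $t_-<0<t_+$ and unit-speed paths $\gamma,\gamma^*$ on $[t_-,t_+]$ with the following properties.
\begin{itemize}
\item[(i)] The path $\gamma$ is a segment in $\Omega$. The path $\gamma^*$ is a billiard trajectory with endpoints in $\Omega$ and finitely many reflections, all transversal. If $\Gamma$ is only Lipschitz, it has no reflections.
\item[(ii)] We have $\gamma(0)=\gamma^*(0)\in H$. The two velocities at $t=0$ are transversal to $H$ and are mirror images in $H$. The path $\gamma^*$ meets $H$ only at $t=0$.
\item[(iii)] We have $d(\gamma(t_-))>d(\gamma^*(t_-))$ and $d(\gamma(t_+))>d(\gamma^*(t_+))$.
\end{itemize}
\end{definition}

A wave travelling along $\gamma$ sends a small reflection along the second half of $\gamma^*$. This reflection can be cancelled only by a wave arriving along the first half of $\gamma^*$. By (iii), both halves come too close to the actuator. We now make this precise.

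Let $H=\{x\cdot e=c\}$ be obstructing, and let
\begin{equation}\label{q}
q=q_0+\mu\,(x\cdot e-c)^m\one_{\{x\cdot e>c\}},\qquad q_0\in C^\infty(\overline\Omega),\quad\mu\ne0,\quad m\in\{0,1,2,\dots\}.
\end{equation}
Choose coordinates in which $H=\{x_1=0\}$ and $\gamma^*$ crosses $H$ toward $x_1>0$. Let $R$ be the reflection in $H$. Then $q=q_\pm$ for $\pm x_1>0$, where $q_\pm\in C^\infty(\overline\Omega)$ and $q_+-q_-=\mu'x_1^m$ with $\mu'\ne0$.

Move the origin of time so that the crossing occurs at $t=-s$. Here $s>0$ is so small that, in the new time, $t_-<-2s$, $t_+>0$ and $\gamma^*=R\gamma$ on $[-2s,0]$. Put $t_{\pm J}=t_\pm$ and choose
\begin{equation}\label{levels}
d(\gamma^*(t_\pm))<r_{\pm J}<d(\gamma(t_\pm)).
\end{equation}
Let all other levels equal a positive number smaller than $\min_\gamma d$, and take enough sampling times for \eqref{steps} to hold. Then $(\gamma(0),\dot\gamma)\in G$. For small $\delta>0$, the set
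\[
\N=\{|y-\gamma(0)|<\delta\}\times\{|\xi-\dot\gamma|<\delta\}
\]
is therefore contained in $G$.

\begin{lemma}\label{LmRefl}
Let $q\le0$ be of the form \eqref{q}. If $\delta$ is small enough, independently of $\chi$, then $M_h\to0$ on $\N$ for every $q$-confined family $V_h$.
\end{lemma}

\begin{proof}
Take $\beta\in C_c^\infty(\{|x-\gamma(0)|<2\delta\})$ equal to $1$ for $|x-\gamma(0)|\le\delta$. Let $|\xi-\dot\gamma|\le2\delta$ and $\xi^*=R\xi$, so that $\xi_1^*>0$. All estimates below are uniform in $\xi$.

\emph{Step 1: formal solution.} Put $E_\xi=e^{i(\xi\cdot x-t|\xi|^2/2)/h}$. For a smooth amplitude $a$,
\[
\Big(\partial_t-\frac{ih}2(\Delta+q)\Big)(aE_\xi)=\Big(\partial_ta+\xi\cdot\nabla a-\frac{ih}2(\Delta+q)a\Big)E_\xi .
\]
For $-2s\le t\le0$ we seek an approximate solution of $\psi_t=\frac{ih}2(\Delta+q)\psi$ of the form
\[
\psi=\begin{cases}aE_{\xi^*}+bE_\xi,&x_1<0,\\ (a+v)E_{\xi^*},&x_1>0,\end{cases}
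\]
where $a\sim\sum_{j\ge0}h^ja_j$, and likewise for $b$ and $v$. Terms with index $-1$ are zero. The transport equations, which we solve on both sides of $H$, are
\begin{equation}\label{transport}
\begin{aligned}
(\partial_t+\xi^*\cdot\nabla)a_j&=\tfrac i2(\Delta+q_-)a_{j-1},\\
(\partial_t+\xi\cdot\nabla)b_j&=\tfrac i2(\Delta+q_-)b_{j-1},\\
(\partial_t+\xi^*\cdot\nabla)v_j&=\tfrac i2(\Delta+q_+)v_{j-1}+\tfrac i2\mu'x_1^ma_{j-1}.
\end{aligned}
\end{equation}
Since $E_\xi=E_{\xi^*}$ on $H$, continuity of $\psi$ and $\partial_1\psi$ across $H$ amounts to
\begin{equation}\label{match}
v_j=b_j=\kappa\,\partial_1(v_{j-1}-b_{j-1})\quad\text{on }H,\qquad\kappa=\frac{i}{2\xi_1^*}.
\end{equation}
The traces $\alpha_j=a_j|_H$ are free, and they determine all amplitudes.

We have $b_0=v_0=0$. We claim that for $1\le j\le m+1$,
\begin{equation}\label{induct}
b_j=0,\qquad v_j=\frac{\kappa^j\,m!\,\mu'}{(m+2-j)!}\,\alpha_0\,x_1^{m+2-j}+O(x_1^{m+3-j}).
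\end{equation}
For $j=1$ this follows by integrating \eqref{transport} from $H$. Let $2\le j\le m+1$. Then $v_{j-1}$ vanishes at least to second order on $H$. Hence $v_j=b_j=0$ on $H$, and $b_j=0$ everywhere. The term of lowest order in $x_1$ in the source for $v_j$ comes from $\frac i2\partial_1^2v_{j-1}$. One more integration proves \eqref{induct}. Now \eqref{match} gives
\begin{equation}\label{refl}
b_{m+2}=\kappa^{m+2}\,m!\,\mu'\,\alpha_0\quad\text{on }H .
\end{equation}

By linearity, $b_{m+2+j}$ is the sum of two terms. One is determined by $\alpha_0,\dots,\alpha_{j-1}$. The other solves the homogeneous transport equation and has trace $\kappa^{m+2}m!\,\mu'\alpha_j$ on $H$. The constant is non-zero, so we can choose $\alpha_0,\alpha_1,\dots$ successively to obtain
\[
b_{m+2}|_{t=0}=\beta,\qquad b_j|_{t=0}=0\quad\text{for }j>m+2 .
\]
All $b_j$ are then supported in the tube $\{x-t\xi\in\operatorname{supp}\beta\}$, and all $a_j,v_j$ in its mirror image. For small $\delta$, both tubes lie in $\Omega$ and cross $H$ strictly between the times $-2s$ and $0$.

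\emph{Step 2: approximate solution.} Take Borel sums of the three series. The remaining jumps of $\psi$ and $\partial_1\psi$ on $H$ are $O(h^\infty)$ with all derivatives. They are removed by a compactly supported correction of the same size. Then $\psi(t)\in D(A_q)$, the equation holds up to $O(h^\infty)$ in $L^2(\Omega)$, and Duhamel's formula gives
\begin{equation}\label{split}
U_q(2s)\psi^{\rm in}=\psi^{\rm tr}+h^{m+2}\beta e^{i\xi\cdot x/h}+O(h^\infty),
\end{equation}
where
\[
\psi^{\rm in}=(aE_{\xi^*})|_{t=-2s},\qquad\psi^{\rm tr}=((a+v)E_{\xi^*})|_{t=0}.
\]

\emph{Step 3: pairing with a confined state.} The families $\psi^{\rm in}$ and $\psi^{\rm tr}$ are concentrated within $O(\delta)$ of the phase-space points of $\gamma^*$ at the times $-2s$ and $0$, respectively. The coefficient $q$ is smooth near $\gamma^*([t_-,-2s])$ and near $\gamma^*([0,t_+])$. For small $\delta$, Lemma \ref{LmGO} and \eqref{levels} show that
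\[
\|U_q(t_-+2s)\psi^{\rm in}\|_{L^2(\Omega_{r_{-J}})}+\|U_q(t_+)\psi^{\rm tr}\|_{L^2(\Omega_{r_J})}=O(h^\infty).
\]
Let $f\in V_h$ be a unit vector. By \eqref{conf} and unitarity,
\begin{align*}
\langle f,U_q(2s)\psi^{\rm in}\rangle&=\langle U_q(t_-)f,U_q(t_-+2s)\psi^{\rm in}\rangle=O(h^\infty),\\
\langle f,\psi^{\rm tr}\rangle&=\langle U_q(t_+)f,U_q(t_+)\psi^{\rm tr}\rangle=O(h^\infty).
\end{align*}
It follows from \eqref{split} that $\langle f,\beta e^{i\xi\cdot x/h}\rangle=O(h^\infty)$ for $|\xi-\dot\gamma|\le2\delta$.

Finally, let $z\in\N$. For small $h$ we have $\phi_z=\beta\phi_z$. Write $\phi_z$ as a superposition of the waves $e^{i\xi'\cdot x/h}$. The weight has $L^1$ norm $O(h^{-n/4})$, and its integral over $|\xi'-\dot\gamma|>2\delta$ is $O(h^\infty)$. Hence $\langle f,\phi_z\rangle=O(h^\infty)$.
\end{proof}

\begin{theorem}\label{ThObs}
Under Assumption \ref{As}, let $H$ be obstructing, let $q$ be given by \eqref{q}, and let $p\in C^\infty(\overline\Omega)$. Then there is no backstepping transformation from $q$ to $p$. Moreover, if $q_k\to q$ and $p_k\to p$ in $L^\infty(\Omega)$, and $T_k$ is a backstepping transformation from $q_k$ to $p_k$, then
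\[
\|T_k\|+\|T_k^{-1}\|\to\infty .
\]
\end{theorem}

\begin{proof}
The first assertion is the case of constant sequences in the second. Suppose that the norms are bounded along a subsequence. Subtract one constant from all coefficients to make them non-positive.

Take $\N$ as in Lemma \ref{LmRefl}. Then choose $\eta$ and a compact set $K\subset G$ such that
\[
|\Omega|\,\big|\{2\le|\xi|\le2+\eta\}\big|<|\N|/3,\qquad|K|>|G|-|\N|/3 .
\]
Let $V_h$ be the $p$-confined family of Lemma \ref{LmLow}. For each $h$, pick an index $k(h)$ in the subsequence with
\[
\|q_{k(h)}-q\|_\infty+\|p_{k(h)}-p\|_\infty\le e^{-1/h}.
\]
By Lemma \ref{LmInv}, the family $T_{k(h)}^*V_h$ is $q$-confined, and it has the same dimension as $V_h$. Lemmas \ref{LmUp} and \ref{LmRefl} give $|K|\le|G|-2|\N|/3$, a contradiction.
\end{proof}

\section{Preliminaries on the geometry}\label{S5}

It remains to find an obstructing hyperplane. Straight rays give a simple test.

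\begin{lemma}\label{LmTest}
Let $B\subset\Omega$ be open and convex, and let $R$ be the reflection in a hyperplane $H$. If $d-d\circ R$ is positive at two points of $B\cap RB$ on opposite sides of $H$, then $H$ is obstructing.
\end{lemma}

\begin{proof}
Let $\gamma$ be the segment joining the two points, and put $\gamma^*=R\gamma$.
\end{proof}

\begin{lemma}\label{LmGeo}
If no hyperplane is obstructing, then $\Omega$ is a ball and $\Gamma_0=\emptyset$.
\end{lemma}

\begin{proof}
\emph{Step 1: one level set.} Fix a ball $B=B(x_0,5\rho)$ with closure in $\Omega$, and put $\ell=d(x_0)-2\rho$. Let $\Sigma$ be the set of points of $B$ at which $d$ is differentiable and equals $\ell$. Write $g=\nabla d$ on $\Sigma$.

Take distinct $y,y'\in\Sigma$, and let $R$ be the reflection that exchanges them. The function $d-d\circ R$ is odd under $R$. By Lemma \ref{LmTest}, it cannot change sign near $y$. It vanishes at $y$, so its gradient vanishes there. Thus $g(y')$ is the mirror image of $g(y)$, and there is a real number $k(y,y')$ with
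\begin{equation}\label{pair}
g(y)-g(y')=k(y,y')(y-y'),\qquad(g(y)+g(y'))\cdot(y-y')=0 .
\end{equation}
We deduce that, for some $k\in\R$ and $b\in\R^n$,
\begin{equation}\label{affine}
g(y)=ky+b\quad\text{for all }y\in\Sigma .
\end{equation}
Adding the first relation in \eqref{pair} around a non-degenerate triangle shows that its three factors are equal. Every further point forms such a triangle with two of these vertices. This proves \eqref{affine} unless $\Sigma$ lies on a line. If $\Sigma$ lies on a line and has at least three points, the components of $g$ along the line are pairwise opposite. They are therefore zero, and $g$ is constant. For at most two points, \eqref{affine} is immediate.

\emph{Step 2: the function $d$.} Let $x\in B(x_0,\rho)$. Since $d(x)=3\rho+\min_{|y-x|=3\rho}d(y)$, there is a unit vector $\omega$ with $d(x-s\omega)=d(x)-s$ for $0\le s\le3\rho$. For $y\in B$,
\[
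d(x)-|y-x|\le d(y)\le d(x)-3\rho+|y-x+3\rho\omega| .
\]
Hence $d$ is differentiable, with gradient $\omega$, at the interior points of this segment. Taking $s=d(x)-\ell\in(\rho,3\rho)$, we find $y\in\Sigma$ with
\[
x=y+(d(x)-\ell)\,g(y).
\]

If $k=0$, then $b\cdot y$ is constant on $\Sigma$ by \eqref{pair}. In this case $d(x)-b\cdot x$ is constant on $B(x_0,\rho)$.

If $k\ne0$, put $a=-b/k$. Then $x-a=(d(x)-\ell+1/k)g(y)$, so that $|x-a|=|d(x)-\ell+1/k|$. Since $n\ge2$, the set $B(x_0,\rho)\setminus\{a\}$ is connected, and the sign of $d-\ell+1/k$ is constant on it.

Thus, near every point of $\Omega$, the function $d$ agrees with one of
\begin{equation}\label{models}
c+b\cdot x\quad(|b|=1),\qquad c+|x-a|,\qquad c-|x-a| .
\end{equation}
Two such functions that agree on an open set are identical. As $\Omega$ is connected, $d$ agrees on $\overline\Omega$ with a single function from \eqref{models}, which we still call $d$. It vanishes on $\Gamma_1$. In the second case this forces $c<0$ and $a\notin\overline\Omega$. In the third case $c>0$, and $a$ is the strict global maximum point.

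If $\Gamma_0=\emptyset$, then $d$ vanishes on $\Gamma$ and has an interior maximum. Hence $d=c-|x-a|$, and $\Omega$ is the ball $B(a,c)$.

\emph{Step 3: the uncontrolled boundary.} Suppose that $\Gamma_0\ne\emptyset$, so that $\Gamma$ is smooth. The points of $\overline{\Gamma_1}$ minimize $d$ on $\overline\Omega$, so $\partial_\nu d=-1$ there.

Let $w\in\Gamma_0$, with $w\ne a$ in the radial cases. For small $\rho$ there is $y\in\overline\Omega$ with $|y-w|=\rho$ and $d(y)\le d(w)-\rho$. As $\rho\to0$, the vectors $(y-w)/\rho$ tend to $-\nabla d(w)$. Their limit cannot point out of $\Omega$, so $\partial_\nu d(w)\ge0$.

By continuity of $\partial_\nu d$, the set $\Gamma_0$ does not accumulate at $\overline{\Gamma_1}$. It is therefore a compact hypersurface. Choose $w\in\Gamma_0$ at which $d|_{\Gamma_0}$ is minimal. Then $w\ne a$ and $\nabla d(w)=\nu$, where $\nu=\nu(w)$.

Take a unit vector $\tau\perp\nu$ and a small $s>0$. For $-s\le t\le3s/2$ put
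\[
\gamma^*(t)=w-|s-t|\,\nu,\qquad\gamma(t)=w-s\nu+t\big(\tfrac12\nu+\tfrac{\sqrt3}2\tau\big).
\]
The segment $\gamma$ lies in $\Omega$, and $\gamma^*$ has one normal reflection, at $w$. Up to errors $O(s^2)$, the values of $d(w)-d$ at the two endpoints are
\[
\tfrac32s\ \text{ and }\ \tfrac14s\quad\text{for }\gamma,\qquad\quad 2s\ \text{ and }\ \tfrac12s\quad\text{for }\gamma^* .
\]
Let $H$ be the hyperplane through $w-s\nu$ orthogonal to $\dot\gamma(0)-\dot\gamma^*(0)$. The path $\gamma^*$ would return to $H$ only at $t=2s$. Hence $H$ is obstructing, a contradiction.
\end{proof}

\section{Characterization of the ball}\label{S6}

\begin{theorem}\label{ThGen}
Under Assumption \ref{As}, suppose that $\Omega$ is not a ball or that $\Gamma_0\ne\emptyset$. Let $\mathcal K\subset C^\infty(\overline\Omega)$ be a countable union of compact sets. For example, $\mathcal K$ may consist of all constants, or of all functions real-analytic on $\overline\Omega$. Then
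\[
\{q\in C^\infty(\overline\Omega)\mid q\leadsto p\ \text{for some }p\in\mathcal K\}
\]
is meagre in $C^\infty(\overline\Omega)$. There is also a unit vector $e$ such that
\[
\{F\in C^\infty(\R)\mid F(x\cdot e)\leadsto p\ \text{for some }p\in\mathcal K\}
\]
is meagre in $C^\infty(\R)$.
\end{theorem}

\begin{proof}
By Lemma \ref{LmGeo}, there is an obstructing hyperplane $\{x\cdot e=c\}$. We may assume that $\mathcal K$ is compact. Let $E_N$ be the set of smooth $q$ that admit a backstepping transformation to some $p\in\mathcal K$ with $\|T\|+\|T^{-1}\|\le N$. It suffices to show that each $E_N$ is nowhere dense.

Otherwise the closure of $E_N$ contains a set
\[
\{q\in C^\infty(\overline\Omega)\mid\|q-q_0\|_{C^l}<\varepsilon\}.
\]
Define $q$ by \eqref{q} with $m=l+1$, and with $\mu\ne0$ so small that $\|q-q_0\|_{C^l}<\varepsilon$. Mollifying $q-q_0$ in the variable $x\cdot e$ gives elements of this set that converge uniformly to $q$. Hence there are $q_k\in E_N$ with $q_k\to q$ uniformly. Along a subsequence, their targets converge to some $p\in\mathcal K$. This contradicts Theorem \ref{ThObs}.

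The perturbation and its mollifications depend only on $x\cdot e$. The same argument therefore proves the second assertion.
\end{proof}

\begin{theorem}\label{ThBall}
Under Assumption \ref{As}, fix $\mu\ne0$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $\Omega$ is a ball and $\Gamma_0=\emptyset$.
\item[(b)] For every bounded layered $q$ and every constant $p$, we have $q\leadsto p$.
\item[(c)] For every smooth layered $q$, there is a constant $p$ with $q\leadsto p$.
\item[(d)] For every half-space $\Pi$, there is $p\in C^\infty(\overline\Omega)$ with $\mu\one_\Pi\leadsto p$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (a). Put the origin at the center and the first axis in the direction of layering. Lemma \ref{LmExist}(i) gives (b). Clearly (b) implies (c) and (d).

Assume that (a) fails. Then (c) fails by Theorem \ref{ThGen} and Baire's theorem. Statement (d) fails by Lemma \ref{LmGeo} and Theorem \ref{ThObs} with $m=0$.
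\end{proof}

In a convex domain, the obstruction is sharp for each individual interface.

\begin{theorem}\label{ThConvex}
Let $\Omega\subset\R^n$, $n\ge2$, be a bounded convex domain with $\Gamma_1=\Gamma$. Let a hyperplane $H$ cut $\Omega$ into non-empty open parts $\Omega^+$ and $\Omega^-$, let $R$ be the reflection in $H$, and let $\mu\ne0$. Then $\mu\one_{\Omega^+}\leadsto p$ for some $p\in C^\infty(\overline\Omega)$ if and only if
\[
R\Omega^+\subset\Omega\quad\text{or}\quad R\Omega^-\subset\Omega .
\]
One can take $p=0$ in the first case and $p=\mu$ in the second.
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma \ref{LmExist}(ii). In the second case, write the coefficient as $\mu-\mu\one_{\Omega^-}$.

Suppose that both inclusions fail. Take $x\in\Omega^+$ with $Rx\notin\Omega$, and move it along a segment toward a point of $H\cap\Omega$. On this segment $d(x)$ has a positive lower bound. The point $Rx$ enters $\Omega$ before $x$ reaches $H$, and just after it does so we have $0<d(Rx)<d(x)$. The same argument applies in $\Omega^-$. By Lemma \ref{LmTest} with $B=\Omega$, the hyperplane $H$ is obstructing, and Theorem \ref{ThObs} applies.
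\end{proof}

\section{Examples}\label{S7}

Let $\Omega$ be convex and fully actuated, and let $H$ bisect its volume. Either inclusion in Theorem \ref{ThConvex} then forces $\Omega$ to be symmetric in $H$. In the square $(-1,1)^2$, for instance, $\mu\one_{\{x_1>x_2\}}$ can be transformed into any constant by Lemma \ref{LmExist}(i). The coefficient $\mu\one_{\{x_1>2x_2\}}$ cannot be transformed into any smooth coefficient, however small $\mu\ne0$ is. The same failure occurs in every non-circular ellipse when the interface is a diameter other than the two axes.

Rotational symmetry of the domain does not suffice either. Theorem \ref{ThGen} applies to a concentric annulus, whether one or both of its circles are actuated. It also applies to a ball in which an arbitrarily small open part of the boundary is left uncontrolled.

\section{Conclusions}\label{S8}

For spatially varying reaction coefficients, the restriction of backstepping to special geometries cannot be removed by a better method of solving the kernel equations. Under Assumption \ref{As}, outside the fully actuated ball, those equations generically have no solution that defines an invertible operator on $L^2(\Omega)$, whichever constant or analytic target is chosen. A design that is to work for all smooth coefficients in a general domain must therefore leave this framework, as the spectral designs of \cite{FLL,MF,LZHP} do.

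The theorems concern exact transformations in the sense of Definition \ref{Def}, and they place no restriction on stabilizability itself. They do not decide the case of a given constant coefficient, or of targets such as $q-\lambda$ that retain the fine structure of $q$. On the ball, existence has been shown here only for layered coefficients.

\section{Appendix}

The first lemma is classical \cite{Mar}. We include the proof for bounded potentials.

\begin{lemma}\label{Lm1D}
Let $F\in L^\infty(-\ell,\ell)$. There is an invertible operator on $L^2(-\ell,\ell)$ of the form
\[
(Tf)(s)=f(s)+\int_{-|s|}^{|s|}K(s,t)f(t)\,dt,\qquad K\text{ bounded},
\]
such that $(Tf)''=T(f''+Ff)$ for all $f\in H^2(-\ell,\ell)$. Its inverse has the same form. If $F=0$ for $s<0$, both kernels vanish for $s<0$.
\end{lemma}

\begin{proof}
Let $y$ solve $y''+Fy=-\lambda^2y$ with the same Cauchy data at $0$ as $e^{i\lambda s}$. Then
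\[
y(s)=e^{i\lambda s}-\int_0^s\frac{\sin\lambda(s-\sigma)}\lambda F(\sigma)y(\sigma)\,d\sigma .
\]
Iterate this equation, using $\lambda^{-1}\sin\lambda a=\frac12\int_{-a}^ae^{i\lambda t}dt$. The $j$th term has the form $\int_{-|s|}^{|s|}K_j(s,t)e^{i\lambda t}dt$, where $K_j$ is independent of $\lambda$ and
\[
|K_j(s,t)|\le\|F\|_\infty^j\,\frac{|s|^{2j-1}}{(2j-1)!}.
\]
Thus $y=L(e^{i\lambda\cdot})$ for an operator $L$ of the stated form. This operator is of Volterra type in $|s|$, so its Neumann series gives an inverse $T$ of the same form. The last assertion of the lemma is clear from the construction.

Linear combinations of exponentials are dense in $H^2(-\ell,\ell)$. Hence $(Lg)''+FLg=Lg''$ for all $g\in H^2$, and $L$ preserves Cauchy data at $0$. Given $f\in H^2$, let $g$ solve $g''=T(f''+Ff)$ with the Cauchy data of $f$ at $0$. Uniqueness for the initial value problem gives $Lg=f$, that is, $g=Tf$.
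\end{proof}

The next lemma is the unique continuation theorem of Tataru \cite{Tat}; see also \cite{RZ}, and \cite{KKL} for the passage from the local statement to the double cone.

\begin{lemma}\label{LmUC}
Let $q\in L^\infty(\Omega)$, and let $v\in C^2((-r,r);L^2(\Omega))\cap C((-r,r);H^2(\Omega))$ solve $v_{tt}=\Delta v+qv$. If $v=\partial_\nu v=0$ on $\Gamma_1\times(-r,r)$, then $v=0$ on $\{d(x)+|t|<r\}$.
\end{lemma}

In the Lipschitz case we use this only when $v(t)\in H_0^2(\Omega)$. The extension of $v$ by zero then solves the equation in $\R^n$ and vanishes outside $\Omega$, so the interior theorem applies.

Finally we recall geometric optics. A point $z=(y,\xi)\in\Omega\times(\R^n\setminus\{0\})$ is \emph{regular up to time $t$} if $x_z(t)\in\Omega$ and, between the times $0$ and $t$, its trajectory meets $\Gamma$ finitely often and always transversally. If $\Gamma$ is only Lipschitz, we require that it does not meet $\Gamma$. These points form an open set, on which the flow
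\[
\Psi_t(z)=(x_z(t),\dot x_z(t))
\]
is smooth and preserves measure. If $\Gamma$ is smooth, this set has full measure \cite{ZZ}.

A bounded family $f_h\in L^2(\Omega)$ is \emph{concentrated} on a compact set $K\subset\Omega\times\R^n$ if
\[
f_h=b(x,-ih\nabla)f_h+O(h^\infty)\quad\text{in }L^2
\]
for every $b\in C_c^\infty(\Omega\times\R^n)$ that equals $1$ near $K$. Such a family is $O(h^\infty)$ in $L^2$ outside any neighborhood of the projection of $K$ to $\Omega$.

\begin{lemma}\label{LmGO}
Let $K$ be a compact set of points that are regular up to time $t$. Let $q\in L^\infty(\Omega)$ be smooth in a neighborhood, relative to $\overline\Omega$, of their trajectories between the times $0$ and $t$. If $f_h$ is concentrated on $K$, then $U_q(t)f_h$ is concentrated on $\Psi_t(K)$.
\end{lemma}

This is the standard consequence of the parametrix along transversally reflected rays; see \cite{Ral}, and \cite[Appendix A]{DZ} for the semiclassical Schr\"odinger group. The coefficient $q$ enters only the transport equations. The parametrix is supported near the rays, so smoothness of $q$ is needed only there.

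\end{document}
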